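# A Short Proof of the Lewicki–Marino Theorem on Sigmoidal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewicki and Marino estimated the uniform error of approximating a continuous function on $[a,b]$ by $n+1$ superpositions of a bounded sigmoidal function $g$, in terms of the oscillation of the function on a partition into $n$ intervals. We derive their theorem from a single identity, and their constant $1+8\|g\|_\infty$ drops to $1+\|g\|_\infty$. We also obtain their estimate for continuous functions of bounded $\phi$-variation, with the smaller constant and without their two lemmas.

**Keywords:** *sigmoidal function, uniform approximation, $\phi$-variation*

**AMS subject classification:** 41A25, 41A30

## 0. Introduction

Throughout, $g:\mathbb R\to\mathbb R$ is a bounded *sigmoidal function*, that is, $g(t)\to0$ as $t\to-\infty$ and $g(t)\to1$ as $t\to+\infty$. It need not be continuous or monotone. We write $\|g\|_\infty=\sup|g|$ (for the essential supremum, see Remark 1.3) and consider

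$$G_n=\Big\{\sum_{i=0}^n c_i\,g(a_ix+b_i):\ a_i,b_i,c_i\in\mathbb R\Big\}\qquad(n\in\mathbb N). \tag{0.1}$$

Distances to $G_n$ refer to the supremum norm on $[a,b]$. The symbol $\phi$ denotes a continuous, strictly increasing function on $[0,\infty)$ with $\phi(0)=0$. Whenever $\phi^{-1}(s)$ is written, $s$ is understood to lie in the range of $\phi$.

Gao and Xu [5] showed that $\operatorname{dist}(f,G_n)=O(1/n)$ for continuous $f$ of bounded variation. Lewicki and Marino [6: Theorem 1.1] extended this to the functions $f\in C_{\mathbb R}[a,b]$ with the following property.

**(P)** *For some $C>0$ and each $n\in\mathbb N$, there is a partition of $[a,b]$ into $n$ intervals on each of which $f$ has oscillation at most $\phi^{-1}(C/n)$.*

For such $f$ they proved

$$\operatorname{dist}(f,G_n)\le(1+8\|g\|_\infty)\,\phi^{-1}\big(\tfrac Cn\big). \tag{0.2}$$

Their proof extends $f$ beyond $[a,b]$, builds an approximate partition of unity, and estimates near and distant terms separately. For uniform partitions there is a more direct construction, with the increments of $f$ as coefficients; see Chen [2] and Costarelli and Spigler [3]. The argument of [3], set out in detail in [1], centres the sigmoids at the nodes. Two of them can then be far from their limits at the same point, and the proof uses local comparison functions, with a separate case near the left endpoint.

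The purpose of this note is to prove (0.2) without these steps. We stretch the whole transition of the $i$-th sigmoid over the $i$-th interval. At any point, all the sigmoids but one are then close to their limits, and the error can be read off from one identity. There is no extension of $f$, no intermediate step function or partition of unity, no lower bound on the spacing of the nodes, and no boundary case.

The approximant is not new. Increments as coefficients come from the work just cited, and scaling each sigmoid to its own interval is the device of Llanas and Sainz [7], who used it for approximate interpolation with monotone sigmoids. (The descriptions of [2] and [7] are from memory and have not been checked against the originals.) Our contribution is the short estimate showing that this approximant gives the whole of (0.2), for every bounded $g$ and every partition.

## 1. Main result

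We prove (0.2) with a weaker hypothesis and a smaller constant.

**Theorem 1.1.** *Let $g$ be a bounded sigmoidal function, $f:[a,b]\to\mathbb R$ and $\omega\ge0$. Suppose that a partition $a=x_0<x_1<\dots<x_n=b$ satisfies*

$$|f(x)-f(x_{i-1})|\le\omega\qquad\text{for } x\in I_i=[x_{i-1},x_i],\quad i=1,\dots,n. \tag{1.1}$$

*Then*

$$\operatorname{dist}(f,G_n)\le(1+\|g\|_\infty)\,\omega. \tag{1.2}$$

*In particular, if $f$ has property* (P), *then (1.2) holds for every $n$ with $\omega=\phi^{-1}(C/n)$, and (0.2) follows.*

**Proof.** Given $\varepsilon>0$, choose $R>0$ such that $|g|\le\varepsilon$ on $(-\infty,-R]$ and $|1-g|\le\varepsilon$ on $[R,\infty)$. Let $\ell_i$ be the increasing affine function that maps $I_i$ onto $[-R,R]$. Put

$$d_i=f(x_i)-f(x_{i-1}),\qquad g_i=g\circ\ell_i,\qquad Q=f(a)+\sum_{i=1}^n d_i\,g_i .$$

Then $|d_i|\le\omega$ by (1.1). Also $Q\in G_n$, since the constant $f(a)$ is a multiple of $g(0\cdot x+t)$ for any $t$ with $g(t)\neq0$.

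Let $x\in I_j$. As $f(a)=f(x_{j-1})-\sum_{i<j}d_i$, we have

$$f(x)-Q(x)=\big(f(x)-f(x_{j-1})\big)-d_j\,g_j(x)+\sum_{i<j}d_i\big(1-g_i(x)\big)-\sum_{i>j}d_i\,g_i(x). \tag{1.3}$$

Here $\ell_i(x)\ge R$ for $i<j$ and $\ell_i(x)\le-R$ for $i>j$, so each term in the two sums has modulus at most $\varepsilon\omega$. Hence

$$|f(x)-Q(x)|\le\big(1+\|g\|_\infty+n\varepsilon\big)\,\omega .$$

Letting $\varepsilon\to0$ gives (1.2). ∎

**Remark 1.2.** The proof applies unchanged to complex-valued $f$ if complex $c_i$ are allowed in (0.1).

**Remark 1.3.** In [6] the hypothesis is written as $g\in L_\infty(\mathbb R)$, and the proof uses $|g|\le\|g\|_\infty$ at every point, as we have done. If $\|g\|_\infty$ and the distance are both taken to be essential suprema, our proof remains valid. Indeed, $|g_j(x)|\le\|g\|_\infty$ for almost every $x$, because $\ell_j$ is affine and non-constant. Example 2.4 shows that (0.2) fails if the two conventions are mixed.

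## 2. Further results

We begin with uniform partitions.

**Example 2.1.** Suppose that $|f(x)-f(y)|\le L|x-y|^\alpha$ on $[a,b]$, where $0<\alpha\le1$. Theorem 1.1 with equally spaced nodes gives

$$\operatorname{dist}(f,G_n)\le(1+\|g\|_\infty)\,L\,\big(\tfrac{b-a}{n}\big)^\alpha .$$

The principal application in [6] concerns the following class.

**Definition 2.2.** A function $f:[a,b]\to\mathbb R$ has *bounded $\phi$-variation* if

$$V_\phi(f)=\sup\sum_{i=1}^m\phi\big(|f(t_i)-f(t_{i-1})|\big)<\infty,$$

where the supremum is over all partitions $a=t_0<\dots<t_m=b$.

To reach this class, [6] first proves that the $\phi$-variation on $[a,x]$ is continuous in $x$. We can avoid that step, because (1.1) only compares $f$ with its value at the left endpoint. The usual stopping rule for piecewise constant approximation with free knots (compare [4: Section 3]) then supplies the partition. This gives [6: Theorem 2.7] with a smaller constant.

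**Theorem 2.3.** *Let $g$ be a bounded sigmoidal function and let $f\in C_{\mathbb R}[a,b]$ have bounded $\phi$-variation. For each $n$ such that $V_\phi(f)/n$ is in the range of $\phi$,*

$$\operatorname{dist}(f,G_n)\le(1+\|g\|_\infty)\,\phi^{-1}\Big(\frac{V_\phi(f)}{n}\Big).$$

**Proof.** Take any $\omega>\phi^{-1}(V_\phi(f)/n)$ and put $x_0=a$. As long as $x_{i-1}<b$, let $x_i$ be the first point of $(x_{i-1},b]$ at which $|f(x)-f(x_{i-1})|=\omega$, or $b$ if there is no such point. By continuity, $x_i$ is well defined and the inequality in (1.1) holds on $[x_{i-1},x_i]$.

If the construction produced $x_n<b$, the first $n$ increments would all have modulus $\omega$. This would give $V_\phi(f)\ge n\phi(\omega)>V_\phi(f)$, which is impossible. So $x_m=b$ for some $m\le n$. Since $G_m\subset G_n$, Theorem 1.1 yields $\operatorname{dist}(f,G_n)\le(1+\|g\|_\infty)\,\omega$. Now let $\omega$ decrease to $\phi^{-1}(V_\phi(f)/n)$. ∎

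We close with the example announced in Remark 1.3. It is not used in the proofs above.

**Example 2.4.** For this example only, $g$ is unbounded. Set $g(1/k!)=k$ for $k\ge1$, and let $g$ be the indicator function of $(0,\infty)$ at all other points. Then $g$ has the required limits, has essential supremum $1$, and is bounded outside each neighbourhood of $0$.

Let $Q\in G_n$ be bounded on $[a,b]$, and write it with distinct affine arguments and non-zero coefficients. Suppose that one argument is $\lambda(x-z)$, with $\lambda\ne0$ and $z\in(a,b)$. Its term is unbounded along the sequence $y_k=z+1/(\lambda\,k!)$. Terms whose arguments do not vanish at $z$ stay bounded along this sequence. So do terms with argument $\mu(x-z)$, $\mu\neq\lambda$, because for large $k$ the number $\mu/(\lambda\,k!)$ is not of the form $1/m!$. This contradicts the boundedness of $Q$.

Thus no non-constant argument vanishes in $(a,b)$, and $Q$ is constant on $[a,b]$ outside a countable set. The function $f(x)=x$ has property (P) with $\phi(t)=t$ and $C=b-a$, yet its distance from $G_n$ in the supremum norm is at least $(b-a)/2$ for every $n$. An essential bound on $g$ therefore cannot give (0.2) in the pointwise supremum norm.
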